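# THE OPTIMAL LAST-ITERATE RATE OF THE MANN ITERATION FOR PSEUDO-CONTRACTIVE CUTTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen replaced the Lipschitz assumption on a pseudo-contractive mapping $T$ by the cutter inequality. For this class we determine, up to absolute constants, the smallest worst-case residual of the last iterate after $N$ Mann steps. The result is dimension-free, holds for every concave modulus of continuity of $I-T$, and concerns step sizes fixed in advance. For Lipschitz mappings the optimal rate is $N^{-1/4}$. For Hölder exponent $\nu$ it is $N^{-\theta(\nu)}$, where $\theta(\nu)=\max_{m\ge1} m/(2^{m+1}-2+2/\nu)$, so the exponent has infinitely many breakpoints.

**Keywords.** Asymptotic regularity; Cutter; Lower bound; Mann iteration; Pseudo-contractive mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and consider the problem of finding a fixed point of $T:C\to C$. The basic method is the Mann iteration [11]

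$$u_{k+1}=(1-\beta_k)u_k+\beta_kTu_k,\qquad \beta_k\in[0,1].\tag{1.1}$$

Chidume and Mutangadura [5] showed that (1.1) can fail for a Lipschitz pseudo-contractive mapping. Zhang and Chen [14] dropped Lipschitz continuity and required instead that $Fix(T)\neq\emptyset$ and

$$\langle Tu-u,Tu-p\rangle\le0,\qquad \forall u\in C,\ p\in Fix(T).\tag{1.2}$$

Such a mapping is called a *cutter* [4]. For a continuous pseudo-contractive cutter $T$ and an inverse strongly monotone mapping $A$, they studied the weak convergence of

$$\begin{cases}v_k=P_C(u_k-\alpha_kAu_k),\\ u_{k+1}=(1-\beta_k)v_k+\beta_kTv_k,\end{cases}\qquad \inf_k\beta_k(1-\beta_k)>0.\tag{1.3}$$

The admissible choice $A=0$ gives (1.1), so every worst-case lower bound for (1.1) applies to (1.3).

For nonexpansive self-mappings of bounded convex sets, Baillon and Bruck [1] and Cominetti, Soto, and Vaisman [6] proved that the residual $\|u_N-Tu_N\|$ is $O(N^{-1/2})$ for suitable steps. Contreras and Cominetti [7] showed that no choice of steps improves this order in general normed spaces. Optimal Halpern iterations for general Lipschitz mappings are studied in [3].

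In optimization, (1.2) is known as star-cocoercivity of $I-T$. It gives the rate $N^{-1/2}$ for the best iterate, whereas the last-iterate estimate of Gorbunov, Loizou, and Gidel assumes full cocoercivity [8, Theorems 2.1 and 2.2]. The closest earlier lower bound that we know is due to Goujaud, Taylor, and Dieuleveut [9, Section 2.1]. For the subgradient method with arbitrary steps on convex functions with a quadratic upper bound, they obtain a lower bound of order $N^{-1/2}$ for the last error in function value, using nondifferentiable examples. We know of no earlier matching bounds for the last residual of pseudo-contractive cutters, even in the Lipschitz case.

We ask how far the qualitative result of [14] can be made quantitative. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Call $(\mathcal H,C,T,u_1)$ *$\omega$-admissible* if $T:C\to C$ is a pseudo-contractive cutter, $u_1\in C$ lies within distance $1$ of some fixed point, and

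$$\|(I-T)u-(I-T)v\|\le\omega(\|u-v\|),\qquad\forall u,v\in C.$$

For $N\ge2$ and the iteration (1.1), put

$$E_N(\omega)=\inf_{\beta_1,\dots,\beta_N\in[0,1]}\ \sup_{\omega\text{-admissible}}\ \|u_{N+1}-Tu_{N+1}\|.$$

We prove that

$$2^{-22}\delta_N\le E_N(\omega)\le32\,\delta_N,$$

where $\delta_N$ is the unique solution in $(0,1)$ of

$$\delta=\omega(\rho_N(\delta)),\qquad \rho_N(\delta):=\min_{m=0,1,2,\dots}\delta^{1-2^m}N^{-m/2}.\tag{1.4}$$

Three consequences are derived in Section 5.

1. The optimal rate is $N^{-1/4}$ for every fixed Lipschitz bound on $T$ greater than $1$, however close to $1$.
2. For $\nu$-Hölder mappings, the optimal exponent changes its formula at $\nu=1/5,\,1/17,\,1/49,\dots$.
3. If $I-T$ is $L$-Lipschitz, then a fixed small accuracy takes $L^{(2+o(1))/\log_2\log L}$ steps as $L\to\infty$.

The powers $2^m$ have the following origin. By (1.2), a motion toward the fixed point with speed $a^2$ permits a transversal motion with speed $a$. We arrange for the transversal motion to turn toward the fixed point shortly before time $N$. It then permits a further motion with speed $\sqrt a$, and so on. A schedule with $m$ constant blocks shows that nothing worse can happen.

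Our upper bound concerns (1.1), with steps depending on $N$ and $\omega$. We do not treat steps chosen from the observed iterates, or the regularized second algorithm of [14].

## 2. Preliminaries

Throughout, $F=I-T$ and $s_+=\max\{s,0\}$. The mapping $T$ is *pseudo-contractive* if $F$ is monotone, that is, $\langle Fu-Fv,u-v\rangle\ge0$ for all $u,v\in C$. Condition (1.2) reads $\|Fu\|^2\le\langle Fu,u-p\rangle$. Since $u_{k+1}=u_k-\beta_kFu_k$, it implies

$$\|Fu_k\|\le\|u_k-p\|,\qquad \|u_{k+1}-p\|^2\le\|u_k-p\|^2-\beta_k\|Fu_k\|^2.\tag{2.1}$$

The terms defining $\rho_N$ tend to infinity with $m$, locally uniformly in $\delta\in(0,1)$. Hence $\rho_N$ is positive, continuous, nonincreasing, and at most $1$. It equals $1$ for $\delta\le N^{-1/2}$ and tends to $0$ as $\delta\to1$. Thus $\delta_N$ is well defined, and it is the largest $\delta$ with $\delta\le\omega(\rho_N(\delta))$.

**Lemma 2.1.** [2, 10]

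(1) *If $G:C\to\mathcal H$ is continuous and strongly monotone, there is $y\in C$ with $\langle Gy,v-y\rangle\ge0$ for all $v\in C$.*

(2) *A finite sum of maximal monotone operators whose domains have a common interior point is maximal monotone.*

(3) *A maximal monotone operator $M$ has closed graph, and each set $M^{-1}x$ is convex. If its domain is bounded, then $M$ is onto.*

The next lemma compares explicit and implicit Euler steps. Comparisons of this kind are classical; see [12].

**Lemma 2.2.** *Let $T:C\to C$ be continuous and pseudo-contractive, let $\{u_j\}$ satisfy (1.1), and let $k\le N$. There are $y_k,\dots,y_{N+1}\in C$ such that*

$$\|Fy_j\|\le\|Fu_k\|,\qquad \|y_{j+1}-y_j\|\le\beta_j\|Fu_k\|,\qquad \|u_j-y_j\|^2\le\sum_{l=k}^N\beta_l^2\|Fu_l\|^2.$$

*Proof.* Given $x\in C$ and $\beta\ge0$, apply Lemma 2.1(1) to $Gy=y+\beta Fy-x$. Testing with $v=(x+\beta Ty)/(1+\beta)$ gives $Gy=0$. We may therefore set $y_k=u_k$ and choose $y_{j+1}\in C$ with $y_{j+1}+\beta_jFy_{j+1}=y_j$.

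Monotonicity gives $\langle Fy_j-Fy_{j+1},Fy_{j+1}\rangle\ge0$. Hence $\|Fy_j\|$ is nonincreasing, which proves the first two estimates.

Put $d_j=u_j-y_j$, $g=Fu_j$, and $h=Fy_{j+1}$. Monotonicity at $u_j$ and $y_{j+1}$ gives $\langle g-h,d_j+\beta_jh\rangle\ge0$. Consequently,

$$\|d_{j+1}\|^2=\|d_j-\beta_j(g-h)\|^2\le\|d_j\|^2+\beta_j^2\left(\|g\|^2-\|h\|^2\right).$$

Summation proves the third estimate. □

The remaining lemmas serve the lower bound. The first constructs an orbit whose velocity acquires a large component in a fixed direction near the final time. On $\ell^2(\mathbb Z)$, let $(Dz)(n)=z(n)-z(n-1)$. This operator is injective and satisfies $\|Dz\|^2=2\langle Dz,z\rangle$. The link between Mann iterates and Bernoulli sums comes from [1, 6]. Here we also need steps larger than $1$, which we treat backward in time.

**Lemma 2.3.** *Let $b_1,\dots,b_N\ge0$ and $t_k=\sum_{j=k}^Nb_j$, with $t_{N+1}=0$. Let $W$ and $q$ be integers with $W\ge q\ge\sqrt N$. There are $e,z_1,\dots,z_{N+1}$ in the unit ball of $\ell^2(\mathbb Z)$ such that $z_{k+1}=z_k-b_kDz_k$ for $k\le N$ and*

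$$\|Dz_k\|\le\frac4{W+t_k/q},\qquad \langle Dz_k,e\rangle\ge\frac{2^{-11}W}{(W+t_k)^2},\qquad 1\le k\le N+1.\tag{2.2}$$

*Proof.* Take the following independent random variables.

- $Y$ is the difference of two independent uniform variables on $\{1,\dots,W\}$. Its mass function is $\phi(n)=(W-|n|)_+/W^2$. Thus $\|\phi\|^2\le1/W$, $\|D\phi\|^2=2/W^3$, and $\operatorname{Var}Y\le W^2/6$.
- If $b_j\le1$, then $\Theta_j$ is Bernoulli with mean $b_j$.
- If $b_j>1$, then $\Gamma_j$ is geometric on $\{1,2,\dots\}$ with mean $b_j$.

Put $n_0=\lceil\sum_{b_j\le1}b_j\rceil$ and

$$X_k=Y-n_0+\sum_{j<k,\ b_j\le1}\Theta_j-\sum_{j\ge k,\ b_j>1}\Gamma_j,\qquad z_k(n)=\sqrt W\,\mathbb P(X_k=n).$$

For complex $\chi$ with $|\chi|=1$, write $\hat z(\chi)=\sum_nz(n)\chi^n$. We have

$$\mathbb E\chi^{\Theta_j}=1-b_j+b_j\chi,\qquad \mathbb E\chi^{-\Gamma_j}=(1-b_j+b_j\chi)^{-1}.$$

In both cases $\hat z_{k+1}=(1-b_k+b_k\chi)\hat z_k$, which is the required recursion.

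Let $V_k=\sum_{j\ge k}(b_j-1)_+^2$. The identity $|1-b+b\chi|^2=1+b(b-1)|1-\chi|^2$ yields

$$|\hat z_k(\chi)|^2\le\frac{W|\hat\phi(\chi)|^2}{1+V_k|1-\chi|^2}.$$

By Parseval's identity, $\|z_k\|\le1$, $W\|Dz_k\|\le\sqrt2$, and $\sqrt{V_k}\,\|Dz_k\|\le1$. By the Cauchy–Schwarz inequality, $\sqrt{V_k}\ge(t_k-N)/q\ge t_k/q-W$. Hence

$$(W+t_k/q)\|Dz_k\|\le\left(2W+\sqrt{V_k}\right)\|Dz_k\|\le2\sqrt2+1\le4.$$

For the second estimate, set

$$S=10W,\qquad f(n)=\frac1{S+|n-S|},\qquad e=-\sqrt W f,\qquad h(n)=f(n+1)-f(n).$$

Then $\|e\|^2\le3W/S\le1$ and $\langle Dz_k,e\rangle=W\,\mathbb Eh(X_k)$. Moreover, $h(n)\ge(2S-n)^{-2}$ for $n<S$, and $h(n)\ge-S^{-2}$ for all $n$.

Condition on the geometric variables. Then $X_k$ has variance at most $W^2/6+N/4\le W^2$ and mean $-s$, where $s\ge0$ and $\mathbb Es\le1+t_k$. By Chebyshev's inequality, the event $|X_k+s|\ge S+s$ has conditional probability at most $W^2/(S+s)^2\le1/100$. Outside this event, $-S-2s<X_k<S$. Therefore

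$$\mathbb E\left[h(X_k)\mid(\Gamma_j)\right]\ge\frac{99}{100}\cdot\frac1{9(S+s)^2}-\frac{W^2}{S^2(S+s)^2}=\frac1{10(S+s)^2}.$$

Jensen's inequality gives

$$\mathbb Eh(X_k)\ge\frac1{10(10W+1+t_k)^2}\ge\frac1{1210(W+t_k)^2},$$

and (2.2) follows. □

Monotone Lipschitz data need not have a monotone extension with the same Lipschitz constant [13], and we must also obtain (1.2). The next lemma provides the extension that we need. Let $J$ be the rotation of $\mathbb R^2$ through a right angle.

**Lemma 2.4.** *Let $Z$ be a finite-dimensional Euclidean space, let $0\ne e\in Z$, and let $\lambda,\varepsilon>0$. Let $B$ be an invertible linear operator on $Z$ with $\|Bz\|^2\le2\lambda\langle Bz,z\rangle$. In $\mathcal H=Z\times\mathbb R^2$, identify $e$ with $(e,0)$ and put*

$$G(z,w)=(Bz,\lambda Jw),\qquad Q_0=\{g\in\mathcal H:\ 8\|g\|^2\le\langle g,e\rangle,\ \|g\|\le\varepsilon\}.$$

*There is a monotone $4\lambda$-Lipschitz mapping $F_0:\mathcal H\to\mathcal H$ such that $\|F_0u\|\le2\varepsilon$ and*

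$$2\|F_0u\|^2\le\langle F_0u,u\rangle\tag{2.3}$$

*for all $u$, and $F_0(x+e)=Gx$ whenever $Gx\in Q_0$.*

*Proof.* Write $g=(\xi,\zeta)\in Z\times\mathbb R^2$. The set $Q_0$ is compact and convex, contains $0$, and has nonempty interior. Each nonempty section $\{\zeta:(\xi,\zeta)\in Q_0\}$ is a disc centered at $0$, of some radius $r(\xi)\ge0$. Define

$$Q=\{(\xi,2\zeta):(\xi,\zeta)\in Q_0\},\qquad \Psi(\xi,\zeta)=\inf\left\{\frac{\|\zeta-\zeta'\|^2}{2\lambda}:(\xi,\zeta')\in Q_0\right\}.$$

Then $Q\supset Q_0$ is compact and convex, and

$$\|g\|\le2\varepsilon,\qquad 2\|g\|^2\le\langle g,e\rangle,\qquad\forall g\in Q.\tag{2.4}$$

The function $\Psi$ is convex, lower semicontinuous, nonnegative, and zero on $Q_0$. Let $\mathcal N_Q$ denote the normal cone. By Lemma 2.1, the operator

$$M=G^{-1}+\partial\Psi+\mathcal N_Q$$

is maximal monotone and onto. We show that $M^{-1}$ is single-valued and $4\lambda$-Lipschitz.

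For $g=(\xi,\zeta)\in Q$, let $d$ be $\zeta$ minus its projection onto the disc of radius $r(\xi)$. Take $s\in\partial\Psi(g)$. Differentiation in $\zeta$ shows that the planar component of $s$ is $d/\lambda$. For every $g'\in Q_0$ we have $\Psi(g'+(0,d))\le\Psi(g)$, so $s$ is normal to $Q_0$ at $g-(0,d)$.

Consider two pairs $(g,x)$ with $x\in Mg$, and denote differences of corresponding quantities by $\Delta$. The two facts just proved give $\langle\Delta s,\Delta g\rangle\ge\|\Delta d\|^2/\lambda$. Also, $\langle G^{-1}\Delta g,\Delta g\rangle\ge\|\Delta\xi\|^2/(2\lambda)$. Since $\mathcal N_Q$ is monotone,

$$\tfrac12\|\Delta\xi\|^2+\|\Delta d\|^2\le\lambda\|\Delta x\|\|\Delta g\|.\tag{2.5}$$

Say that a pair has type I if $\|\zeta\|<2r(\xi)$, and type II if $\|\zeta\|=2r(\xi)$.

*Case 1. Both pairs have type I.* Every vector in $\mathcal N_Q(g)$ then has zero planar component. Writing $x=(z,w)$, we get $\lambda w=-J\zeta+d$. Thus $\|\Delta\zeta\|\le\lambda\|\Delta x\|+\|\Delta d\|$, and (2.5) gives

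$$\|\Delta g\|^2\le2\lambda\|\Delta x\|\|\Delta g\|+2\lambda^2\|\Delta x\|^2.$$

*Case 2. Both pairs have type II.* Now $\zeta=2d$, and (2.5) gives

$$\|\Delta g\|^2=\|\Delta\xi\|^2+4\|\Delta d\|^2\le4\lambda\|\Delta x\|\|\Delta g\|.$$

In either case, $\|\Delta g\|\le4\lambda\|\Delta x\|$. In particular, $M^{-1}x$ has at most two elements. Being nonempty and convex, it is a singleton. The mapping $M^{-1}$ has closed graph and values in the compact set $Q$, so it is continuous.

Let $H_1$ and $H_2$ be the closures of the sets of points $x$ of the two types. They cover $\mathcal H$, and $M^{-1}$ is $4\lambda$-Lipschitz on each. By connectedness, any segment from $H_1$ to $H_2$ meets $H_1\cap H_2$. Splitting the segment there proves the Lipschitz estimate on all of $\mathcal H$.

Set $F_0u=M^{-1}(u-e)$. If $Gx\in Q_0$, then $0\in\partial\Psi(Gx)\cap\mathcal N_Q(Gx)$, so $F_0(x+e)=Gx$. In particular $F_0e=0$, and monotonicity gives $\langle F_0u,u\rangle\ge\langle F_0u,e\rangle$. The remaining assertions follow from (2.4). □

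**Lemma 2.5.** *Let $F_0:\mathcal H\to\mathcal H$ be continuous and monotone and satisfy (2.3). For $0<\eta\le1/2$, the mapping $T_\eta=I-F_0-\eta I$ is a pseudo-contractive cutter with $Fix(T_\eta)=\{0\}$. It leaves every closed ball centered at $0$ invariant. For fixed $u_1,\beta_1,\dots,\beta_N$, its last residual in (1.1) is continuous in $\eta\in[0,1/2]$.*

*Proof.* The mapping $F=F_0+\eta I$ is strongly monotone, and

$$\|Fu\|^2\le2\|F_0u\|^2+2\eta^2\|u\|^2\le\langle Fu,u\rangle.$$

Hence $0$ is its unique zero, (1.2) holds, and $\|T_\eta u\|\le\|u\|$. Continuity in $\eta$ follows by induction on the number of steps. □

## 3. Upper Bound Analysis

In this section we construct the step sizes. They are constant on blocks of equal length $n$ and decrease by the factor $\sqrt n$ from one block to the next.

**Theorem 3.1.** *Let $N\ge2$ and $0<\delta<1$. There are $\beta_1,\dots,\beta_N\in[0,1]$, depending only on $N$ and $\delta$, such that for every modulus $\omega$ and all $\omega$-admissible data, the iteration (1.1) satisfies*

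$$\|u_{N+1}-Tu_{N+1}\|\le16\delta+\omega(16\rho_N(\delta)).$$

*Proof.* Take $p\in Fix(T)$ with $\|u_1-p\|\le1$, and let $m$ attain the minimum defining $\rho_N(\delta)$. By (2.1), any steps give $\|Fu_{N+1}\|\le\min\{1,\omega(1)\}$. This settles the cases $\delta\ge1/16$ and $m=0$.

Assume that $\delta<1/16$ and $m\ge1$. Comparing the terms with indices $m$ and $m-1$ gives $N\ge\delta^{-2^m}$. Put

$$n=\lfloor N/m\rfloor,\qquad \tau_i=(2\delta)^{-2^m}n^{-(i-1)/2},\qquad 1\le i\le m+1.$$

We have $n\ge N/(2m)$, and $(2m)^m\le2^{2^m}$ for every integer $m\ge1$. It follows that

$$64\le\tau_1\le n,\qquad \tau_{m+1}\le\delta^{-2^m}N^{-m/2}=\rho_N(\delta)/\delta.\tag{3.1}$$

For $1\le i\le m$, let block $i$ consist of the $n$ indices starting at $k_i=(i-1)n+1$. Set $\beta_k=\tau_i/n$ on block $i$, and set any remaining steps equal to $0$.

Define $\varepsilon_i\ge0$ by

$$\tau_i\varepsilon_i^2=\|u_{k_i}-p\|^2-\|u_{N+1}-p\|^2.$$

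By (2.1), $\sum_{k=k_i}^N\beta_k\|Fu_k\|^2\le\tau_i\varepsilon_i^2$. The steps of block $i$ sum to $\tau_i$, so some index $k$ in this block has $\|Fu_k\|\le\varepsilon_i$. Apply Lemma 2.2 at this index. No later step exceeds $\tau_i/n$, and hence

$$\|Fy_j\|\le\varepsilon_i,\qquad \|u_j-y_j\|\le\frac{\tau_i\varepsilon_i}{\sqrt n}=\tau_{i+1}\varepsilon_i,\qquad k\le j\le N+1.\tag{3.2}$$

Let $i<m$. The steps after block $i$ sum to at most $2\tau_{i+1}$, so $\|y_{k_{i+1}}-y_{N+1}\|\le2\tau_{i+1}\varepsilon_i$. All Mann iterates lie within distance $1$ of $p$. Thus (3.2) gives

$$\tau_{i+1}\varepsilon_{i+1}^2\le2\|u_{k_{i+1}}-u_{N+1}\|\le8\tau_{i+1}\varepsilon_i,$$

that is, $(\varepsilon_{i+1}/8)^2\le\varepsilon_i/8$. Since $\varepsilon_1\le\tau_1^{-1/2}=(2\delta)^{2^{m-1}}$, we obtain $\varepsilon_m\le16\delta$.

Finally, (3.2) with $i=m$ and (3.1) yield

$$\|Fu_{N+1}\|\le\varepsilon_m+\omega(\tau_{m+1}\varepsilon_m)\le16\delta+\omega(16\rho_N(\delta)).\qquad\square$$

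## 4. Lower Bound Analysis

We now show that no other steps do better by more than a constant factor.

**Theorem 4.1.** *Let $N\ge2$, $0<\delta<1$, and $\beta_1,\dots,\beta_N\in[0,1]$. There are a Euclidean space of dimension at most $N+5$ with closed unit ball $C$, a point $u_1\in C$, and a pseudo-contractive cutter $T:C\to C$ with $Fix(T)=\{0\}$ such that*

$$\|Fu-Fv\|\le\delta\min\left\{1,\frac{\|u-v\|}{\rho_N(\delta)}\right\},\qquad\forall u,v\in C,\tag{4.1}$$

*and the iteration (1.1) satisfies $\|u_{N+1}-Tu_{N+1}\|\ge2^{-22}\delta$.*

*Proof.* Put

$$q=\lceil\sqrt N\rceil,\qquad \lambda=\frac{\delta}{8\rho_N(\delta)},\qquad b_k=\lambda\beta_k,\qquad t_k=\sum_{l=k}^Nb_l,$$

and, for $j\ge0$,

$$a_j=2^{-21}4^{-j}\delta^{2^j},\qquad \gamma_{j,k}=\frac1{1+t_k/q^j}.$$

By (1.4), $8\lambda\ge\delta^{2^j}N^{j/2}$ for every $j$. Together with $q\le2\sqrt N$ and the definition of $a_j$, this gives

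$$\frac{a_jq^j}\lambda\le2^{-18-j},\qquad 128\,a_j^2\le2^{-12-j}a_{j+1}.\tag{4.2}$$

We first construct a linear orbit. For each $j\ge1$, let $e^j$ and $z_k^j$ be given by Lemma 2.3 with $W=q^j$. On the Hilbert sum $\bigoplus_{j\ge1}\ell^2(\mathbb Z)$, let $\widetilde B$ act as $\lambda D$ in each summand. Put

$$z_k=\left(\frac{a_jq^j}\lambda z_k^j\right)_{j\ge1},\qquad e=(2^{-j}e^j)_{j\ge1}.$$

By (4.2), each $z_k$ belongs to this space. Moreover, $0<\|e\|\le1/\sqrt3$ and $z_{k+1}=z_k-\beta_k\widetilde Bz_k$.

Let $Z$ be the span of $e,z_1,\widetilde Bz_1,\dots,\widetilde Bz_{N+1}$. It contains every $z_k$ and has dimension at most $N+3$. The operator $B=P_Z\widetilde B|_Z$ satisfies $Bz_k=\widetilde Bz_k$ and

$$2\lambda\langle Bz,z\rangle=\|\widetilde Bz\|^2\ge\|Bz\|^2,\qquad\forall z\in Z.$$

Since $\widetilde B$ is injective, $B$ is invertible.

Choose $w_{N+1}\in\mathbb R^2$ of norm $a_0/\lambda$, and define $w_k=(I-b_kJ)^{-1}w_{k+1}$ backward. Then

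$$\lambda^2\|w_k\|^2=\frac{a_0^2}{\prod_{l=k}^N(1+b_l^2)}\le\frac{a_0^2}{1+t_k^2/q^2}\le2a_0^2\gamma_{1,k}^2.\tag{4.3}$$

Set $x_k=(z_k,w_k)$ and $g_k=Gx_k$, with $G$ as in Lemma 2.4. We have

$$x_{k+1}=x_k-\beta_kg_k,\qquad \|x_1\|\le\sum_{j\ge0}\frac{a_jq^j}\lambda\le2^{-17},\qquad \|g_{N+1}\|\ge a_0.$$

Next we check that $g_k\in Q_0$. By (2.2) and (4.3),

$$\|g_k\|^2\le16\sum_{j\ge0}a_j^2\gamma_{j+1,k}^2,\qquad \langle g_k,e\rangle\ge\sum_{j\ge0}2^{-12-j}a_{j+1}\gamma_{j+1,k}^2.$$

The same factors $\gamma_{j+1,k}^2$ occur in both series, whatever the steps are. Comparing them term by term with (4.2), we get $8\|g_k\|^2\le\langle g_k,e\rangle$. Also, $\|g_k\|\le4\sum_ja_j\le\delta/8$.

Apply Lemma 2.4 with $\varepsilon=\delta/8$. Then $F_0(x_k+e)=g_k$ for all $k\le N+1$. Thus $\{x_k+e\}$ is the Mann orbit of $I-F_0$ starting at $u_1=x_1+e$, and $\|u_1\|<1$. Its last residual is at least $a_0=2^{-21}\delta$.

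By Lemma 2.5, for sufficiently small $\eta\in(0,\delta/4]$, the mapping $T=T_\eta$ is a pseudo-contractive cutter on $C$ with $Fix(T)=\{0\}$ and last residual at least $2^{-22}\delta$. For $u,v\in C$,

$$\|Fu-Fv\|\le4\varepsilon+2\eta\le\delta,\qquad \|Fu-Fv\|\le(4\lambda+\eta)\|u-v\|\le\frac\delta{\rho_N(\delta)}\|u-v\|,$$

where we used $\rho_N(\delta)\le1$. This proves (4.1). □

**Theorem 4.2.** *For every modulus $\omega$ and every $N\ge2$, the solution $\delta_N$ of (1.4) satisfies*

$$2^{-22}\delta_N\le E_N(\omega)\le32\,\delta_N.$$

*Proof.* Let $\rho=\rho_N(\delta_N)$, so that $\omega(\rho)=\delta_N$. Concavity gives $\omega(16\rho)\le16\delta_N$, and the upper bound follows from Theorem 3.1. Concavity and monotonicity give $\omega(r)\ge\delta_N\min\{1,r/\rho\}$ for all $r\ge0$. Hence the examples of Theorem 4.1 with $\delta=\delta_N$ are $\omega$-admissible. □

## 5. Examples

We now solve (1.4) for the usual moduli, and then examine the steps used in (1.3). The symbol $\asymp$ denotes equality up to absolute constants.

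**Example 5.1 (Lipschitz mappings).** Let $\omega(r)=Lr$ with $L>0$. The inequality $\delta\le\omega(\rho_N(\delta))$ means that $\delta^{2^m}\le LN^{-m/2}$ for all $m$. Therefore

$$E_N(\omega)\asymp\delta_N=\min_{m\ge0}\left(LN^{-m/2}\right)^{2^{-m}}.\tag{5.1}$$

The minimum equals $L^{1/2}N^{-1/4}$ for $N^{-1/2}\le L\le1$, and $(L/N)^{1/4}$ for $1\le L\le\sqrt N$.

Monotonicity of $F$ implies that $T$ is $\sqrt{1+L^2}$-Lipschitz. Conversely, if $T$ is $K$-Lipschitz, then $F$ is $(1+K)$-Lipschitz. So the optimal rate for $K$-Lipschitz pseudo-contractive cutters is $N^{-1/4}$ for each fixed $K>1$.

For fixed $N$, the right-hand side of (5.1) tends to $1$ as $L\to\infty$. Hence no choice of steps gives a uniform last-iterate rate over all continuous pseudo-contractive cutters.

**Example 5.2 (Large Lipschitz constants).** Fix $0<\epsilon<2^{-22}$, and let $N(L)$ be the least $N\ge2$ with $E_N(\omega)\le\epsilon$ for $\omega(r)=Lr$. Then

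$$N(L)=L^{(2+o(1))/\log_2\log L},\qquad L\to\infty.$$

Indeed, fix $\delta\in(0,1)$ and let $L>1$. By (5.1), $\delta_N\le\delta$ if and only if

$$\log N\ge\min_{m\ge1}\frac2m\left(\log L+2^m\log\frac1\delta\right).$$

Put $\ell=\log_2\log L$. The choice $m=\lfloor\ell-\sqrt\ell\rfloor$ gives the value $(2+o(1))(\log L)/\ell$. Conversely, for large $L$ every $m$ gives at least $2(\log L)/(\ell+\sqrt\ell)$: use the first summand when $m\le\ell+\sqrt\ell$ and the second otherwise. The claim follows from Theorem 4.2, on taking $\delta=\epsilon/32$ and $\delta=2^{22}\epsilon$.

**Example 5.3 (Hölder mappings).** Let $\omega(r)=r^\nu$ with $0<\nu\le1$. Now $\delta\le\omega(\rho_N(\delta))$ means that $\delta^{2^m-1+1/\nu}\le N^{-m/2}$ for all $m$. Hence

$$E_N(\omega)\asymp N^{-\theta(\nu)},\qquad \theta(\nu)=\max_{m\ge1}\frac{m}{2(2^m-1+1/\nu)}.$$

The term with index $m+1$ is at least the term with index $m$ exactly when $1/\nu\ge(m-1)2^m+1$. Thus every $m\ge2$ is optimal on an interval of exponents. The first three intervals are as follows.

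| Range of $\nu$ | Optimal $m$ | $\theta(\nu)$ |
|---|---|---|
| $[1/5,\,1]$ | $2$ | $\nu/(1+3\nu)$ |
| $[1/17,\,1/5]$ | $3$ | $3\nu/(2+14\nu)$ |
| $[1/49,\,1/17]$ | $4$ | $2\nu/(1+15\nu)$ |

**Example 5.4 (Steps bounded away from zero).** Suppose that $\beta_k\ge b>0$ for all $k$, as in (1.3). For every $N$ there are a pseudo-contractive cutter on $\mathbb R^2$ and a starting point such that $Fix(T)=\{0\}$, $F$ is $(21/b)$-Lipschitz, $\|u_1\|\le2$, and $\|Fu_{N+1}\|\ge1/10$. Thus these steps have no uniform last-iterate rate even in the plane, under a Lipschitz bound independent of $N$. The idea of an orbit that stalls before its final steps appears, for nondifferentiable functions, in [9, Theorem 2.2].

Put $\lambda=8/b$, $v_\pm=(1/2,\pm1)$, $\varphi(s)=\min\{\lambda s_+,1/10\}$, and

$$F_0u=\varphi_+v_++\varphi_-v_-,\qquad \varphi_\pm=\varphi\left(\langle v_\pm,u\rangle-\tfrac12\right).$$

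This mapping is monotone and $(20/b)$-Lipschitz. It satisfies (2.3), because

$$2\|F_0u\|^2\le\tfrac52(\varphi_++\varphi_-)^2\le\tfrac12(\varphi_++\varphi_-)\le\langle F_0u,u\rangle.$$

First omit the truncation at $1/10$, and run (1.1) for $I-F_0$ from $u_1=(1,\sigma)$ with $\sigma>0$. Write $u_k=(z_k,w_k)$, $r_k=(1-z_k)/2$, $s_k=|w_k|-r_k$, and $b_k=\lambda\beta_k\ge8$. If $0\le r_k\le s_k$, as holds for $k=1$, then

$$r_{k+1}=r_k+\tfrac14b_ks_k,\qquad s_{k+1}=\left(\tfrac34b_k-1\right)s_k-2r_k\ge\left(1+\tfrac14b_k\right)s_k\ge r_{k+1}.$$

By induction, $s_k$ is positive, increasing in $k$, and proportional to $\sigma$. Choose $\sigma$ so that $\lambda s_{N+1}=1/10$. Then $\sigma<1$, the truncation does not affect these iterates, and $\|F_0u_{N+1}\|=\sqrt5/20>1/10$. Lemma 2.5 with small $\eta$ gives the required mapping.

## References

[1] J.B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 51–81.

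[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[3] M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996 (2026).

[4] A. Cegielski, Iterative Methods for Fixed Point Problems in Hilbert Spaces, Lecture Notes in Math. 2057, Springer, Heidelberg, 2012.

[5] C.E. Chidume, S.A. Mutangadura, An example on the Mann iteration method for Lipschitz pseudocontractions, Proc. Amer. Math. Soc. 129 (2001) 2359–2363.

[6] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[7] J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023) 343–374.

[8] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proc. AISTATS, PMLR 151 (2022); arXiv:2110.04261.

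[9] B. Goujaud, A. Taylor, A. Dieuleveut, Optimal first-order methods for convex functions with a quadratic upper bound, arXiv:2205.15033 (2022).

[10] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[11] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[12] J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, J. Convex Anal. 17 (2010) 1113–1163.

[13] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

[14] C. Zhang, J. Chen, Iterative algorithms for variational inequalities and fixed point problems of pseudocontraction without Lipschitz assumptions, J. Nonlinear Funct. Anal. 2023 (2023) 4.
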